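\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\def\I{{\mathbb I}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\F{{\mathcal F}}
\def\K{{\mathcal K}}
\def\G{{\mathcal G}}
\def\V{{\mathcal V}}
\def\one{{\mathbf 1}}
\def\tF{{\widetilde{\mathcal F}}}
\DeclareMathOperator{\Relu}{Relu}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Two Gradient Queries Break the Masked Bias Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Yu and Gao proposed to classify with the bias part of a Relu network and to add a random linear function, which preserves the classifier and randomizes the direction of FGSM. We show that this protection fails at the second query. For wide Gaussian networks of any fixed depth on $n$ pixels, one sign step along the difference of two gradients changes the label with an $l_\infty$ perturbation of size $O(1/n)$, whatever bias-preserving function has been added. This is optimal up to a constant factor even for an attacker who knows all parameters, and it is smaller by a factor of order $\sqrt n$ than the perturbation needed against the ordinary network. The attack stays optimal after any training that moves the law of the parameters by $o(n)$ in relative entropy. If the Gaussian network releases nothing but the labels of its bias part, then $O(1/\rho)$ queries still find an adversary at distance $\rho$. This is optimal too, whereas the ordinary network withstands order $1/\rho^2$ queries.
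\end{abstract}

\section{Introduction}
A deep neural network (DNN) can usually be fooled by a small change of its input~\cite{Sz}, and the sign of one gradient often points to such a change. This is the attack FGSM~\cite{GSS}.

A Relu network $\F$ is piecewise affine, so $\F(z)=\nabla\F(z)\cdot z+B_\F(z)$ with a piecewise constant \emph{bias part} $B_\F$. Yu and Gao~\cite{YG} use $B_\F$ as the classifier. Adding a random linear function to $\F$ does not alter $B_\F$. They prove that, for two classes and a suitable distribution, it makes the direction of FGSM exactly uniform, a property they call \emph{information-theoretic safety}. They also give approximate versions for more classes and for several steps.

These theorems concern attacks that follow the sign of the returned gradient. The threat model of~\cite{YG} allows more, since the attacker may use values and gradients in any way. Can the guarantee be extended to all such attacks, perhaps by adding a more complicated function? If not, how much safety is gained by withholding the gradient?

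\subsection{Contributions}
Call a function a \emph{mask} if adding it to a network preserves the bias part.

First, we identify information that no mask can hide. For every network, two queries on a ray through the origin give the exact value and gradient of the average of $B_\F$ between the two points (Theorem~\ref{th-mask}).

Second, we show that this information suffices for an optimal attack. For wide Gaussian networks of any fixed depth, a sign step of size $\rho$ along the leaked gradient moves $B_\F$ by order $\sqrt{\rho n}$, and no perturbation of that size does better by more than a constant factor. The network $\F$ itself moves by only $O(\rho\sqrt n)$ (Theorem~\ref{th-two}). The result survives a limited amount of arbitrary training, even training aimed at this attack and this sample.

Third, we give an attack that uses only labels and needs no starting adversary (Theorem~\ref{th-label}). Although $B_\F$ is discontinuous, the attack uses no more queries, up to a constant factor, than the best attack that sees its real values (Theorem~\ref{th-low}).

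Table~\ref{tab} collects the results for a Gaussian network. The guarantees of~\cite{YG} therefore cannot be extended to general attacks with two queries, for any choice of a fixed mask.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|}
\hline
Access to the bias classifier & Perturbation needed\\ \hline
One gradient query, large random linear mask & $\Omega(1)$\\
$q$ labels or $q$ values, $C\le q\le n$ & $\Theta(1/q)$\\
Two gradient queries, any fixed mask & $\Theta(1/n)$\\
All parameters & $\Theta(1/n)$\\ \hline
\end{tabular}
\caption{The $l_\infty$ size needed for success probability $0.9$. The ordinary classifier $\sign\F$ needs $\Omega(q^{-1/2})$ in the second row and $\Omega(n^{-1/2})$ in the last.}
\label{tab}
\end{table}

\subsection{Related work}
Three lines of work are close to ours: attacks on hidden gradients, adversaries of random networks, and attacks from labels.

Athalye et al.~\cite{ACW} broke many defenses experimentally by replacing an obfuscated gradient with a surrogate. Differences of gradients were used in~\cite{Mi,CJM} to extract weights. The bias part was expressed through derivatives with respect to the biases in~\cite{SF}. That a reused pad cancels in a difference is a classical fact of cryptography.

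Here the difference is taken along a ray, so that nonlinear masks cancel too. No weights are recovered, and the attack has a proof of optimality.

Gradient methods find adversaries of relative size about $n^{-1/2}$ in random networks~\cite{DS,Bu,BBC,MW,DM}, and a corresponding lower bound at infinite width is given in~\cite{DKL}. The gradient of a Relu network is known to be rough. It resembles a Brownian motion in a shallow random network~\cite{Ba}, and the tangent kernel has a $1/2$-H\"older feature map~\cite{BM}.

The results on adversaries just cited concern continuous functions and do not apply to $B_\F$. Our main analytic step is a lower bound, at every depth, for a mixed third derivative of the arc-cosine kernel of~\cite{CS}. We pass to finite width by uniform concentration in the spirit of~\cite{HV}.

Attacks from labels include~\cite{Br} and HopSkipJump~\cite{CJW}, which alternates a sum of signed probes with a binary search. Its analysis assumes a Lipschitz gradient. General lower bounds on the number of label queries appear in~\cite{GU}. Gradient methods on smooth isotropic Gaussian functions are analyzed by conditioning in~\cite{BD}.

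Our second attack borrows the alternation from~\cite{CJW}. Its probes are as long as the current perturbation, and it rebuilds the direction at each scale. This gives a query bound independent of the dimension, without smoothness.

\medskip
Section~\ref{s2} describes the model and the masks. Sections~\ref{s3} and~\ref{s4} treat gradient queries and label queries, and Section~\ref{s5} concludes. The longer proofs are in the appendices.

\section{Bias classifier and masks}\label{s2}

\subsection{The standard DNN}
Let $\I=[0,1]$. We write $u\cdot v$ and $|u|$ for the standard inner product and norm. For inputs we also use $\langle z,z'\rangle=z\cdot z'/n$ and $\|z\|=|z|/\sqrt n$, so that $\|z\|\le|z|_\infty$. Our attacks are bounded in $|\cdot|_\infty$ and our lower bounds hold for $\|\cdot\|$.

Consider a network with $L\ge1$ hidden layers of width $N$:
\[
z_0=z\in\R^n,\qquad z_l=\Relu(W_lz_{l-1}+b_l),\qquad \F(z)=W_{L+1}z_L+b_{L+1}\in\R .
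\]
Gradients are computed with $\Relu'(0)=0$, and $B_\F(z)=\F(z)-\nabla\F(z)\cdot z$. The label of $z$ is $\sign B_\F(z)$, with $\sign 0=1$. An \emph{adversary} of $x$ is a point with the other label.

Let $\pi_0$ be the Gaussian initialization. All parameters are independent and centered, with variance $1/n$ in $W_1$, variance $2/N$ in the other $W_l$, and variance $1$ in the biases. The rescaled output layer
\[
a=(\sqrt{N/2}\,W_{L+1},\,b_{L+1})\in\R^{N+1}
\]
is then a standard Gaussian vector. Let $\F_h$ be the network obtained by replacing $a$ with $a+h$.

The letters $c,C$ denote positive constants that depend only on $L$ and may change between occurrences. From Section~\ref{s3} on, we fix a sample $x$ and assume, for a sufficiently large $C_0=C_0(L)$, that
\[
x\in[1/4,3/4]^n,\qquad n\ge C_0,\qquad N\ge n^{C_0}.
\]

\subsection{What no mask can hide}
A \emph{mask} is a continuous function $H:\I^n\to\R$ with finitely many affine pieces, all with zero constant term. If two Relu networks have the same bias part almost everywhere, their difference is a mask. The masks in~\cite{YG} are linear. We allow any size, and any dependence on $\F$. A \emph{gradient query} to $\tF=\F+H$ at $z$ returns $\tF(z)$ and $\nabla\tF(z)$.

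\begin{theorem}\label{th-mask}
For every network $\F$, mask $H$, $\rho>0$ and $z\in\I^n$,
\begin{equation}\label{e-avg}
\int_1^{1+\rho}B_\F(z/s)\,ds=(1+\rho)\,\tF\Big(\frac z{1+\rho}\Big)-\tF(z).
\end{equation}
If $H$ is differentiable at an interior point $z$, and $\F$ at $z$ and $z/(1+\rho)$, then the gradient of this function is $\nabla\tF(z/(1+\rho))-\nabla\tF(z)$. In particular, this difference does not depend on $H$.
\end{theorem}
\begin{proof}
We have $s\F(z/s)=\nabla\F(z/s)\cdot z+sB_\F(z/s)$, and the activation pattern of $z/s$ changes finitely many times. So the continuous function $s\F(z/s)$ has derivative $B_\F(z/s)$ outside a finite set. The function $sH(z/s)$ is continuous and takes finitely many values, so it is constant. This gives~\eqref{e-avg}. It also shows that $H$ is differentiable at $z/s$ whenever it is at $z$, so we may differentiate~\eqref{e-avg}.
\end{proof}

\section{Attack with two gradient queries}\label{s3}

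\subsection{The radial attack}
Algorithm~\ref{alg1} is FGSM for the function~\eqref{e-avg}. It queries the sample and a slightly darker copy of it.

\begin{algorithm}[h]
\caption{RadialAttack}\label{alg1}
\begin{algorithmic}
\REQUIRE A sample $x$, a size $\rho$, gradient queries to $\tF$.
\ENSURE A point $x'$ with $|x'-x|_\infty=\rho$.
\STATE $y=\sign(\tF(x)-\nabla\tF(x)\cdot x)$
\STATE $g=\nabla\tF(x/(1+\rho))-\nabla\tF(x)$
\STATE Output $x'=x-y\rho\,\sign(g)$.
\end{algorithmic}
\end{algorithm}

The following is our main result. It is proved in Appendix A.

\begin{theorem}\label{th-two}
Let $n^{-2}\le\rho\le c$. With probability at least $1-e^{-cn}$ over $\F\sim\pi_0$, the following hold simultaneously for all $h$ with $|h|\le c\sqrt n$.
\begin{itemize}
\item[(a)] For every mask $H$ differentiable at $x$, the output of Algorithm~\ref{alg1} on $\F_h+H$ satisfies
\[
yB_{\F_h}(x')\le yB_{\F_h}(x)-c\sqrt{\rho n}.
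\]
\item[(b)] Every $z$ with $\|z-x\|\le\rho$ satisfies
\[
|B_{\F_h}(z)-B_{\F_h}(x)|\le C\sqrt{\rho n},\qquad |\F_h(z)-\F_h(x)|\le C\rho\sqrt n .
\]
\end{itemize}
\end{theorem}

The vector $h$ may depend on $\F$ and on $x$. Its allowed size has the right order for this attack. Indeed, $g$ consists of $n$ linear functions of $a+h$, so with high probability some $h$ of norm at most $2\sqrt n$ makes $g$ vanish.

\subsection{Optimality for trained networks}
Because the failure probability is exponentially small, all layers may be trained.

\begin{corollary}\label{cor}
Let $\pi$ be any distribution of the parameters, and let $\mu=|B_\F(x)|$. With probability at least $1-C(\KL(\pi\|\pi_0)+1)/n$ over $\F\sim\pi$, the following holds. If $Cn^{-1/2}\le\mu\le c\sqrt n$, then $x$ has no adversary within distance $c\mu^2/n$, and for every mask differentiable at $x$, two gradient queries find one within distance $C\mu^2/n$.
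\end{corollary}
\begin{proof}
Let $A$ be the event that the conclusion of Theorem~\ref{th-two} fails for some admissible $\rho=2^jn^{-2}$. Then $\pi_0(A)\le e^{-cn}$. The data processing inequality gives $\pi(A)\ln(1/\pi_0(A))\le\KL(\pi\|\pi_0)+\ln2$. Outside $A$, part (b) gives the first claim. The first query reveals $\mu$, so the attacker can take the least such $\rho$ for which the decrease in (a) exceeds $\mu$.
\end{proof}

For example, let $\mathcal L$ be a fixed positive combination of the cross-entropy losses of $B_\F$ and $\F$, summed over a training set $\mathcal S\subset\I^n\times\{\pm1\}$. This is the loss of~\cite{YG} without the inner maximization. The Gibbs posterior $\pi\propto e^{-\mathcal L}\pi_0$ satisfies $\KL(\pi\|\pi_0)\le-\ln\E_{\pi_0}e^{-\mathcal L}\le\E_{\pi_0}\mathcal L=O(|\mathcal S|)$. The corollary thus covers every training set of size $o(n)$.

The attack also applies to $m$ classes. For a Gaussian network with $m$ outputs, each $(\F_i-\F_j)/\sqrt2$ has law $\pi_0$. One attacks the two leading classes, at the cost of a factor $m^2$ in the failure probability of Theorem~\ref{th-two}.

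\section{Safety when the gradient is withheld}\label{s4}
A defender can escape Theorem~\ref{th-mask} by drawing a new mask for each query, or by releasing only labels. We now determine what this achieves.

\subsection{Attack from labels}
For a small constant $r_0$, put
\[
q_0=2^{\lceil r_0^{-3/2}\rceil},\qquad r_k=2^{-k}r_0,\qquad q_k=2^kq_0,\qquad J_k=\lceil q_k^{1/3}\rceil .
\]
Let $K$ be the least index with $r_K\le\rho$. The attack uses directions $u_1,u_2,\ldots\perp x$ that are orthonormal for $\langle\cdot,\cdot\rangle$. They are chosen in advance, as specified in Appendix B. A \emph{probe at $(p,r)$} takes the next unused direction $u$ and asks for the label of $x+p+ru$.

\begin{algorithm}[h]
\caption{LabelAttack}\label{alg2}
\begin{algorithmic}
\REQUIRE A sample $x$, a size $\rho$, label queries.
\ENSURE A point $x'$ with $|x'-x|_\infty\le\rho$.
\STATE Let $y$ be the label of $x$, and $p_0=0$.
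\FOR{$k=0,\ldots,K$}
\STATE Make $q_k$ probes at $(p_k,r_k)$, with directions $u_j$ and answers $\ell_j$.
\STATE $v_k=-y\,q_k^{-1/2}\sum_j\ell_ju_j$
\STATE If $k=K$, output $x'=x+r_{K+1}v_K$ and stop.
\STATE $t_-=0$, $t_+=r_{k+1}$
\FOR{$i=1,\ldots,J_k$}
\STATE Let $t=(t_-+t_+)/2$ and make $J_k$ probes at $(tv_k,r_{k+1})$.
\STATE If more than half of the answers are $y$, set $t_-=t$. Otherwise set $t_+=t$.
\ENDFOR
\STATE $p_{k+1}=t_-v_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each stage passes to the next one a center at which probes of half the length still return both labels.

\begin{theorem}\label{th-label}
For every $\delta>0$ there are $r_0$ and $C_\delta$, depending only on $\delta$ and $L$, with the following property. Let $\F\sim\pi_0$ and $C_\delta/n\le\rho\le1/C_\delta$. Algorithm~\ref{alg2} makes at most $C_\delta/\rho$ queries. With probability at least $1-\delta$, they all lie in $\I^n$ and the output is an adversary with $|x'-x|_\infty\le\rho$.
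\end{theorem}

\subsection{Safety against few queries}
A short projection argument, given in Appendix C, shows that the query counts of both attacks are optimal.

\begin{theorem}\label{th-low}
Let $\F\sim\pi_0$ and $n^{-2}\le\rho\le1/4$. A randomized attack that adaptively asks for $q$ values of $B_\F$ finds an adversary with $\|x'-x\|\le\rho$ with probability at most
\[
C\sqrt{(q+2)\rho}+e^{-n}.
\]
Up to a term that vanishes as $\lambda\to\infty$, the same bound holds for $q$ gradient queries if each uses an independent linear mask with coefficient vector uniform in $[-\lambda,\lambda]^n$. For the classifier $\sign\F$ and $q$ values of $\F$, the bound is $C\rho\sqrt{q+2}+e^{-n}$.
\end{theorem}

For $q=1$ a fresh mask is the same as a fixed one. So a large linear mask protects against every attack with one query, while no fixed mask protects against Algorithm~\ref{alg1}.

\section{Concluding remarks}\label{s5}
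On wide Gaussian networks, a fixed mask protects the bias classifier for exactly one gradient query. Withholding the gradient protects it for order $1/\rho$ queries, which is at most of the order of the square root of what the ordinary network withstands.

We have not optimized the required width, and the constant $C_\delta$ is large. Theorem~\ref{th-label} is proved for two classes at initialization. Corollary~\ref{cor} does not reach the adversarially trained networks in the experiments of~\cite{YG}. Theorem~\ref{th-mask} does apply to them, so the radial attack performs equally well on their masked and unmasked versions. Whether long training can remove the $\sqrt\rho$ sensitivity of the bias part remains open.

\section*{Appendix}
\subsection*{Appendix A. Proof of Theorem \ref{th-two}}
We introduce feature vectors for the gradient and the bias part, and establish three lemmas about them.

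Let $G_1=(\sqrt n\,W_1,b_1)$ and $G_l=(\sqrt{N/2}\,W_l,b_l)$ for $2\le l\le L$. These matrices have independent standard Gaussian entries. Multiply all biases by $s>0$ and define
\begin{align*}
\Phi^N_1(z,s)&=(z/\sqrt n,s),&
\Phi^N_{l+1}&=\big(\sqrt{2/N}\,\Relu(G_l\Phi^N_l),\ s\big),\\
T^N_1(z;u,\beta)&=(u/\sqrt n,\beta),&
T^N_{l+1}&=\big(\sqrt{2/N}\,\one[G_l\Phi^N_l(z,1)>0]\,G_lT^N_l,\ \beta\big),
\end{align*}
where the indicator acts coordinatewise. We omit the index $l=L+1$. Then $\Phi_l^N(z,1)=T_l^N(z;z,1)$ and
\begin{equation}\label{e-feat}
(a+h)\cdot T^N(z;u,\beta)=\nabla\F_h(z)\cdot u+\beta B_{\F_h}(z).
\end{equation}

The infinite-width features $\Phi_l,T_l$ are defined by the same recursion, with $G_l$ an isonormal process and $\sqrt2$ in place of $\sqrt{2/N}$. An isonormal process is a linear isometry from a Hilbert space to centered Gaussian variables in some $L^2$. The next feature space is then $L^2\oplus\R$. This definition makes sense for inputs in any Hilbert space containing $(\R^n,\langle\cdot,\cdot\rangle)$. By symmetry,
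\[
|\Phi_l(z,s)|^2=\|z\|^2+ls^2,\qquad |T_l(z;u,\beta)|^2=\|u\|^2+l\beta^2 .
\]
The map $\Phi_l$ is Lipschitz and positively homogeneous. By dominated convergence and induction, its derivative at $(z,s)$ in the direction $(u,\beta)$ is $T_l(z/s;u,\beta)$.

\begin{lemma}\label{l-hold}
If $\|u\|,|\beta|\le1$, then $|T(z;u,\beta)-T(z';u,\beta)|^2\le C\|z-z'\|$.
\end{lemma}
\begin{proof}
Primes refer to $z'$. The vectors $\Phi_l(z,1)$ and $\Phi_l(z',1)$ have norm at least one, so their angle $\theta_l$ is at most $C\|z-z'\|$. The event $D$ that their images under $G_l$ differ in sign has probability $\theta_l/\pi$. It depends only on the direction of a standard planar Gaussian vector. Conditioning on that direction gives $\E[(G_lT_l)^2\one_D]\le2|T_l|^2\theta_l/\pi$. Hence $|T_{l+1}-T'_{l+1}|^2\le4|T_l-T'_l|^2+C\theta_l$, and $T_1=T_1'$.
\end{proof}

For $w,w'\perp x$, let $\Sigma_l=\Phi_l(x+w,s)\cdot\Phi_l(x+w',s')$. Let $A_l,A'_l$ be the squared norms of the two vectors and $\theta_l$ their angle. With $\zeta=\langle w,w'\rangle$, the arc-cosine formula~\cite{CS} reads
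\begin{equation}\label{e-arc}
\Sigma_1=\|x\|^2+\zeta+ss',\qquad
\Sigma_{l+1}=\frac{\sqrt{A_lA'_l}}{\pi}\big(\sin\theta_l+(\pi-\theta_l)\cos\theta_l\big)+ss'.
\end{equation}
Thus $\Sigma=\Sigma_{L+1}$ is a $C^1$ function of $\|w\|^2,\|w'\|^2,\zeta,s,s'$. It is smooth where all $\theta_l\in(0,\pi)$, and the chain rule gives
\begin{equation}\label{e-pi}
\partial_\zeta\Sigma=\Pi:=\prod_{l=1}^L(1-\theta_l/\pi).
\end{equation}

\begin{lemma}\label{l-ker}
There is $r_*=r_*(L)\in(0,1/4]$ such that, for $\|w\|,\|w'\|,|s-1|,|s'-1|\le r_*$, the quantities $\theta_l$ and $1-\Pi$ are within constant factors of $\|w-w'\|+|s-s'|$. If moreover $w\ne w'$ and $|s-s'|\le4\|w-w'\|$, then
\[
\partial_s\partial_{s'}\Pi\ge c/\|w-w'\| .
\]
\end{lemma}
\begin{proof}
We may take $w,w'$ in a fixed plane with orthonormal coordinates. Put $p=(w,s-1)$ and $p'=(w',s'-1)$ in $\R^3$, and write $p'=p+t\omega$ with $t>0$ and $\omega=(\omega_w,\omega_s)$ a unit vector. Let $A_0=\|x\|^2\in[1/16,9/16]$. Call a function \emph{regular} if it extends smoothly in $(A_0,p,t,\omega)$ to a neighborhood of the compact set $\{p=0,t=0\}$. Its restriction to that set is its \emph{leading value}.

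Let $d_l^2=A_l+A'_l-2\Sigma_l$. The law of cosines and~\eqref{e-arc} give
\begin{align}
4\sqrt{A_lA'_l}\,\sin^2(\theta_l/2)&=d_l^2-\big(\sqrt{A'_l}-\sqrt{A_l}\big)^2,\label{e-r1}\\
d_{l+1}^2&=d_l^2+(s-s')^2-\tfrac2\pi\sqrt{A_lA'_l}\,(\sin\theta_l-\theta_l\cos\theta_l).\label{e-r2}
\end{align}
We claim that $d_l^2/t^2$ is regular with leading value $|\omega_w|^2+l\omega_s^2$. This holds for $l=1$, where $d_1=t$. Assume it for $l$. The function $(\sqrt{A'_l}-\sqrt{A_l})/t$ is regular with leading value $l\omega_s/\sqrt{A_0+l}$. By~\eqref{e-r1}, $\theta_l/t$ is regular with the positive leading value
\[
\sqrt{\alpha_l|\omega_w|^2+\beta_l\omega_s^2},\qquad
\alpha_l=\frac1{A_0+l},\quad\beta_l=\frac{lA_0}{(A_0+l)^2}.
\]
The last term of~\eqref{e-r2} is therefore $t^3$ times a regular function, which gives the claim for $l+1$. The first assertion of the lemma follows.

Define $\mathcal N(p'-p)=\pi^{-1}\sum_l\sqrt{\alpha_l\|w-w'\|^2+\beta_l(s-s')^2}$. The function $(1-\Pi)/t$ is regular with leading value $\mathcal N(\omega)$. Taylor's formula gives regular $f_0,\ldots,f_3$ with
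\[
\Pi=1-\mathcal N(p'-p)+t^2f_0+\textstyle\sum_{i=1}^3p_i\,tf_i .
\]
A partial derivative in $p$ or $p'$ sends $t^j$ times a regular function to $t^{j-1}$ times a regular function. Hence
\[
\partial_s\partial_{s'}\Pi=\frac1\pi\sum_{l=1}^L
\frac{\alpha_l\beta_l\|w-w'\|^2}{(\alpha_l\|w-w'\|^2+\beta_l(s-s')^2)^{3/2}}+O(1+|p|/t).
\]
The sum is at least $c/\|w-w'\|$ and the error is $O(r_*/\|w-w'\|)$. Take $r_*$ small.
\end{proof}

Put $\eta=N^{-4^{-L}}$. We choose $C_0$ so large that $\eta\ln N\le n^{-10}$.

\begin{lemma}\label{l-unif}
The network has at most $P=(N+1)^{(n+1)L}$ activation patterns. With probability at least $1-e^{-n}$ over the hidden layers,
\[
|T^N(z;u,\beta)\cdot T^N(z';u',\beta')-T(z;u,\beta)\cdot T(z';u',\beta')|\le\eta
\]
whenever $\|z\|,\|z'\|,\|u\|,\|u'\|,|\beta|,|\beta'|\le1$.
\end{lemma}
\begin{proof}
Given the pattern in the earlier layers, the preactivations of a layer are $N$ affine functions of $z$. By Sauer's lemma they have at most $(N+1)^{n+1}$ patterns. This proves the count.

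Condition on $G_1,\ldots,G_{l-1}$. For each pair $z,z'$, all vectors $T^N_l(z;\cdot)$ and $T^N_l(z';\cdot)$ lie in one of at most $P^2$ fixed subspaces $S$ of dimension at most $2n+2$. The projections $g_1,\ldots,g_N$ of the rows of $G_l$ to $S$ are independent standard Gaussian vectors. For $v_1,\ldots,v_4$ in the unit ball of $S$, let
\[
f(g)=\one[g\cdot v_1>0,\ g\cdot v_2>0]\,(g\cdot v_3)(g\cdot v_4).
\]
The sets $\{f>\lambda\}$ are Boolean combinations of two halfspaces and one quadratic inequality. They form a class of VC dimension $D=O(n^2)$. By the VC inequality~\cite{DGL}, some empirical frequency in such a class deviates from its probability by more than $t$ with probability at most $8(N+1)^De^{-Nt^2/32}$.

Take a union bound over $S$. With probability at least $1-e^{-n}/L$, all deviations are at most $Cn\sqrt{\ln N/N}$ and all $|g_i|^2$ are at most $R=Cn\ln N$. We have $|f(g)|\le|g|^2$ and $\E[|g|^2\one(|g|^2>R)]\le1/N$. Integration over $|\lambda|\le R$ shows that, for all $S$ and $f$,
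\[
\Big|\frac1N\sum_if(g_i)-\E f\Big|\le Cn^2(\ln N)^{3/2}N^{-1/2}\le N^{-1/3}.
\]

For vectors of any length, $\E f$ depends only on their Gram matrix $\Gamma$. It is $1/4$-H\"older on bounded Gram matrices with $\Gamma_{11},\Gamma_{22}\ge1$. To see this, couple $\Gamma^{1/2}Z$ and $\Gamma'^{1/2}Z$ for a standard Gaussian $Z\in\R^4$, and use $\|\Gamma^{1/2}-\Gamma'^{1/2}\|_{\rm op}\le\|\Gamma-\Gamma'\|_{\rm op}^{1/2}$. The indicators then differ with probability $O(\|\Gamma-\Gamma'\|_{\rm op}^{1/2})$, and Cauchy--Schwarz applies.

The inner product at layer $l+1$ is $\frac2N\sum_if(g_i)+\beta\beta'$, where $v_1,v_2$ are the two vectors $\Phi^N_l$ and $v_3,v_4$ the two vectors $T^N_l$. At infinite width it is $2\E f+\beta\beta'$ for the limiting Gram matrix. The largest error $\eta_l$ at layer $l$ thus satisfies $\eta_1=0$ and $\eta_{l+1}\le C(\eta_l^{1/4}+N^{-1/3})$. Hence $\eta_{L+1}\le CN^{-4^{1-L}/3}\le\eta$.
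\end{proof}

Let $\phi_1(z)=T(z;0,1)$ and $\phi_2(z)=\Phi(z,1)$, and define $\phi_1^N,\phi_2^N$ likewise. By~\eqref{e-feat}, these are the features of $B_\F$ and $\F$. On the event of Lemma~\ref{l-unif},
\begin{equation}\label{e-inc}
|\phi^N_\alpha(z)-\phi^N_\alpha(z')|^2\le C\|z-z'\|^\alpha+4\eta\qquad(\alpha=1,2;\ \|z\|,\|z'\|\le1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th-two}]
Fix hidden layers satisfying Lemma~\ref{l-unif}, so that only $a$ is random. Almost surely no preactivation vanishes at the two queries. Assume $\rho\le r_*/2$. By Theorem~\ref{th-mask} we may take $H=0$.

\emph{Step 1: correlations.} For $u\in\R^n$ and $V\in\{-1,1\}^n$, define
\[
\chi u=T^N\big(\tfrac x{1+\rho};\sqrt n\,u,0\big)-T^N(x;\sqrt n\,u,0),\qquad
\psi_V=\phi_1^N(x+\rho V)-\phi_1^N(x).
\]
By~\eqref{e-feat}, $\sqrt n\,g=\chi^{\top}(a+h)$ and $B_{\F_h}(x+\rho V)-B_{\F_h}(x)=(a+h)\cdot\psi_V$. By Lemmas~\ref{l-hold} and~\ref{l-unif}, both $\|\chi\|_{\rm op}$ and $|\psi_V|$ are at most $C\sqrt\rho$.

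For $u,w'\perp x$, differentiating $\Sigma$ at $w=0$ and using~\eqref{e-pi} gives
\begin{equation}\label{e-cross}
T(x/s;u,0)\cdot\Phi(x+w',s')=\Pi\,\langle u,w'\rangle .
\end{equation}
Differentiate again at $w'=0$, using the continuity of $\Pi$. For $u,u'\perp x$ with $|u|=|u'|=1$ we obtain
\begin{equation}\label{e-gram}
|\chi u\cdot\chi u'-\sigma^2u\cdot u'|\le4\eta,\qquad c\rho\le\sigma^2\le C\rho .
\end{equation}
Here $\sigma^2=2(1-\Pi)$ at $w=w'=0$, $s=1+\rho$, $s'=1$, and its bounds come from Lemma~\ref{l-ker}.

Call $V$ \emph{balanced} if $|\langle V,x\rangle|\le1/16$, and let $V_\perp$ be its projection to $x^\perp$. For balanced $V$, the number $\tau=\rho\langle V,x\rangle/\|x\|^2$ satisfies $|\tau|\le\rho$, and $\|V_\perp\|^2\ge15/16$. Write $x+\rho V=(x+w')/s'$ with $s'=1/(1+\tau)$ and $w'=s'\rho V_\perp$. Then $3\rho/4\le\|w'\|\le4\rho/3$, and $|s-s'|\le7\rho/3\le4\|w'\|$ for $s\in[1,1+\rho]$.

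Differentiate~\eqref{e-cross} in $s'$ and subtract the cases $s=1+\rho$ and $s=1$. The term $\phi_1(x)$ corresponds to $w'=0$ and contributes nothing. For $u\perp x$ with $|u|=1$ we get
\begin{equation}\label{e-cor}
\Big|\chi u\cdot\psi_V-\sigma\kappa_V\frac{u\cdot V}{\sqrt n}\Big|\le4\eta,\qquad
\kappa_V=\frac{s'\rho}{\sigma}\int_1^{1+\rho}\partial_s\partial_{s'}\Pi\,ds\ \ge\ c_2\sqrt\rho,
\end{equation}
where the last bound is Lemma~\ref{l-ker}.

Take the polar decomposition $\chi|_{x^\perp}=US$, with $U$ an isometry. By~\eqref{e-gram} and $\rho\ge n^{-2}$, we have $\|S/\sigma-I\|_{\rm op}=O(n^{-8})$. So~\eqref{e-cor} yields
\begin{equation}\label{e-proj}
U^{\top}\psi_V=\kappa_VV_\perp/\sqrt n+O(n^{-8})\qquad\text{for balanced }V,
\end{equation}
with the error measured in Euclidean norm.

\emph{Step 2: a Hamming ball of successful directions.} Let $\hat x=x/|x|$, and let $\gamma_0$ be an auxiliary independent standard Gaussian variable. Then $\gamma=U^{\top}a+\gamma_0\hat x$ is standard Gaussian in $\R^n$. Fix a small constant $\epsilon>0$. By Gaussian and binomial tail bounds, with probability $1-e^{-cn}$,
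\begin{gather*}
|\gamma|\le2\sqrt n,\qquad \textstyle\sum_{i=1}^n|\gamma_i|\ge3n/4,\qquad|\langle\sign\gamma,x\rangle|\le1/32,\\
\#\{1\le i\le n:|\gamma_i|\le\epsilon\}\le\epsilon n,\qquad
|\gamma_0|+|a\cdot\chi\hat x|/\sigma\le\epsilon^2\sqrt n .
\end{gather*}
Let $\V$ be the set of sign vectors that differ from $\sign\gamma$ in at most $2\epsilon n$ places. For small $\epsilon$, each $V\in\V$ is balanced, and
\begin{equation}\label{e-al}
U^{\top}a\cdot V_\perp=\gamma\cdot V-\gamma_0\,\hat x\cdot V\ge(3/4-6\sqrt\epsilon-\epsilon^2)n\ge n/2 .
\end{equation}
The vector $a^\perp=a-UU^{\top}a$ is independent of $\gamma$. For each fixed $V$,
\[
\PP\big(|a^\perp\cdot\psi_V|>c_2\sqrt{\rho n}/8\big)\le2e^{-c_3n},
\]
with $c_3$ independent of $\epsilon$. Choose $\epsilon$ so small that $|\V|\le e^{c_3n/2}$, and take a union bound over $\V\cup-\V$, given $\gamma$. By~\eqref{e-proj} and~\eqref{e-al}, with probability $1-e^{-cn}$ every $V\in\V$ and every $h$ with $|h|\le c\sqrt n$ satisfy
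\begin{equation}\label{e-gain}
\pm(a+h)\cdot\psi_{\pm V}\ge\Big(\frac12-\frac18\Big)c_2\sqrt{\rho n}-C|h|\sqrt\rho-O(n^{-7})\ge\frac{c_2}4\sqrt{\rho n}.
\end{equation}

\emph{Step 3: the attack lands in the ball.} The vector $\chi^{\top}a$ equals $SU^{\top}a+(a\cdot\chi\hat x)\hat x$. Hence $\sqrt n\,g/\sigma=\gamma+\Delta$, where
\[
|\Delta|\le C|h|+\epsilon^2\sqrt n+1\le\epsilon^{3/2}\sqrt n
\]
if the constant in $|h|\le c\sqrt n$ is small. At most $\epsilon n$ coordinates have $|\Delta_i|>\epsilon$, and at most $\epsilon n$ have $|\gamma_i|\le\epsilon$. So $\sign g\in\V$, and~\eqref{e-gain} proves (a).

\emph{Step 4: the upper bounds.} Let $\mathcal T=\{\phi_\alpha^N(z)-\phi_\alpha^N(x):\|z-x\|\le\rho\}$, and let $\mathsf N(t)$ be its covering number at radius $t$. By~\eqref{e-inc}, its elements have norm at most $C\rho^{\alpha/2}$, and $\mathsf N(t)\le(1+C\rho t^{-2/\alpha})^n$ for $t\ge3\sqrt\eta$. For smaller $t$ we have $\mathsf N(t)\le P(C/t)^{n+1}$, since $\mathcal T$ lies in $P$ affine subspaces of dimension at most $n+1$. Dudley's inequality~\cite{Ve} gives
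\[
\E\sup_{\psi\in\mathcal T}|a\cdot\psi|\le C\int_0^{C\rho^{\alpha/2}}\!\sqrt{\ln\mathsf N(t)}\,dt
\le C\sqrt{n\rho^\alpha}+C\sqrt{\eta n\ln N}\le C\sqrt{n\rho^\alpha}.
\]
The supremum is $C\rho^{\alpha/2}$-Lipschitz in $a$. By Gaussian concentration, it is at most $C\sqrt{n\rho^\alpha}$ with probability $1-e^{-n}$. Finally $|h\cdot\psi|\le C\sqrt{n\rho^\alpha}$, which proves (b).
\end{proof}

\subsection*{Appendix B. Proof of Theorem \ref{th-label}}
We analyze the attack at infinite width, transfer the result to width $N$, and then choose the directions. Throughout, $\rho\le r_0\le r_*/2$.

Embed the inputs in an infinite-dimensional Hilbert space. For $w\perp x$, write $\phi(w)=\phi_1(x+w)$ and $X(w)=G\phi(w)$, where $G$ is an isonormal process. Then
\[
\phi(w)\cdot\phi(w')=\partial_s\partial_{s'}\Sigma\big|_{s=s'=1}=:\K(\|w\|,\|w'\|,\langle w,w'\rangle).
\]
The function $\K$ is continuous by Lemma~\ref{l-hold}. By~\eqref{e-pi} and Lemma~\ref{l-ker},
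\begin{equation}\label{e-K}
\partial_3\K\ge c/\|w-w'\|\qquad(w\ne w',\ \|w\|,\|w'\|\le r_*).
\end{equation}

For $p\perp x$, let $(e_j)$ be an infinite orthonormal sequence orthogonal to $x$ and $p$. The vectors $\phi(p+re_j)$ have equal norms and equal pairwise inner products, so their averages converge to a vector $\mu(p,r)$. Since $e_j\to0$ weakly, the limit does not depend on the sequence, and
\begin{equation}\label{e-mu}
\mu(p,r)\cdot\mu(p',r')=\K(R,R',\langle p,p'\rangle),\qquad R^2=\|p\|^2+r^2,\quad R'^2=\|p'\|^2+r'^2 .
\end{equation}
Note that $\mu(p,0)=\phi(p)$. Averaging Lemma~\ref{l-hold} over a common sequence gives
\begin{equation}\label{e-muh}
|\mu(p,r)-\mu(p',r')|^2\le C(\|p-p'\|+|r-r'|).
\end{equation}
Put $M(p,r)=G\mu(p,r)$. It is the mean value of a probe at $(p,r)$.

For $u\perp x,p$ with $\|u\|=1$, let $\Xi=\phi(p+ru)-\mu(p,r)$. By~\eqref{e-mu},
\begin{equation}\label{e-xi}
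\Xi\cdot\mu(p',r')=\K\big(R,R',\langle p,p'\rangle+r\langle u,p'\rangle\big)-\K\big(R,R',\langle p,p'\rangle\big),
\end{equation}
which vanishes for $p'\perp u$. Let $\sigma(p,r)=|\Xi|$. Then $\sigma(p,r)^2=\K(R,R,R^2)-\K(R,R,\|p\|^2)$. For $R\le r_*$, \eqref{e-K} and~\eqref{e-muh} give constants $c_1,C_1$ with
\[
c_1\sqrt r\le\sigma(p,r)\le C_1\sqrt r .
\]

Fix the directions $u_i$. Let $\G_i$ be the $\sigma$-field generated by all $M(p,r)$ with $p\in\operatorname{span}(u_1,\ldots,u_i)$ and $r\ge0$. The location $(p,r)$ of the $i$-th probe is $\G_{i-1}$-measurable and has finitely many possible values. By~\eqref{e-xi}, the value of this probe is
\begin{equation}\label{e-probe}
X(p+ru_i)=M(p,r)+\sigma(p,r)\,\xi_i,
\end{equation}
where $\xi_i$ is standard Gaussian, $\G_i$-measurable, and independent of $\G_{i-1}$.

Let $m_k=M(p_k,r_k)/\sigma(p_k,r_k)$, and let $\nu$ be the standard Gaussian density.

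\begin{lemma}\label{l-drift}
Let $\G$ be the $\sigma$-field at the start of stage $k$. Fix $r'\in\{0,r_{k+1}\}$ and let $R'^2=r_{k+1}^2+r'^2$. On the event $y=1$,
\[
M(r_{k+1}v_k,r')\le M(0,R')+1-c\,\nu(m_k)\sqrt{q_0r_0},
\]
except with probability at most $8/(q_k\nu(m_k)^2)+Cr_k$ given $\G$.
\end{lemma}
\begin{proof}
Let $\Xi_j$ and $\xi_j$ belong to the first $q_k$ probes of the stage. By~\eqref{e-xi}, the $\Xi_j$ are orthogonal to each other and to the features generating $\G$. They have norm $\sigma=\sigma(p_k,r_k)$.

Let $\psi=\mu(r_{k+1}v_k,r')-\mu(0,R')$. Since $v_k$ is orthogonal to all earlier directions, \eqref{e-mu} shows that $\psi$ is also orthogonal to the features generating $\G$. With $R^2=\|p_k\|^2+r_k^2\le2r_k^2$, formula~\eqref{e-xi} gives
\[
\psi\cdot\Xi_j=\K\big(R,R',-\ell_jr_kr_{k+1}/\sqrt{q_k}\big)-\K(R,R',0).
\]
By~\eqref{e-K}, this equals $-\lambda_+$ if $\ell_j=1$ and $\lambda_-$ if $\ell_j=-1$, for $\G$-measurable numbers $\lambda_\pm\ge cr_k/\sqrt{q_k}$.

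Condition on $\G$ and the $\xi_j$, which determine $v_k$. Orthogonal projection, applied to each of the finitely many values of $(p_k,v_k)$, gives
\[
G\psi=-\frac{\lambda_+}\sigma\sum_j\xi_j\one[\xi_j\ge-m_k]+\frac{\lambda_-}\sigma\sum_j\xi_j\one[\xi_j<-m_k]+Z .
\]
Here $Z$ is conditionally centered Gaussian with variance at most $|\psi|^2\le Cr_k$. So $Z\le1$ except with probability $Cr_k$.

Given $\G$, the two sums have means $q_k\nu(m_k)$ and $-q_k\nu(m_k)$, and variances at most $q_k$. By Chebyshev's inequality, both are within $q_k\nu(m_k)/2$ of their means, except with probability $8/(q_k\nu(m_k)^2)$. It remains to use $\sigma\le C_1\sqrt{r_k}$ and $q_kr_k=q_0r_0$.
\end{proof}

\begin{lemma}\label{l-inf}
For every $\delta>0$ there is $\Lambda\ge1$ such that the following holds for all sufficiently small $r_0$ and all $K$. With probability at least $1-\delta/2$, the run of Algorithm~\ref{alg2} on $X$ satisfies $|X(0)|\ge1/\Lambda$ and $yX(r_{K+1}v_K)\le-1$.
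\end{lemma}
\begin{proof}
The variance of $X(0)$ is $L+1$. Choose $\Lambda$ so that $1/\Lambda\le|X(0)|\le\Lambda$ with probability $1-\delta/4$. Replacing $G$ by $-G$ does not change the queries, so we treat $y=1$. By~\eqref{e-muh} and Chebyshev's inequality, except with probability $C\Lambda^2r_0$,
\begin{equation}\label{e-base}
0<M(0,R)<\Lambda+1\qquad\text{for all }R\in\{r_k,\sqrt2\,r_k:k\ge0\}.
\end{equation}
Put $m_*=(\Lambda+1)/(c_1\sqrt{r_0})$, so that $|m_0|\le m_*$. The choice of $q_0$ gives $q_0r_0\nu(m_*)^2\to\infty$ as $r_0\to0$.

Suppose $|m_k|\le m_*$. Apply Lemma~\ref{l-drift} with $r'=0$ if $k=K$, and with $r'=r_{k+1}$ otherwise. For small $r_0$, outside the exceptional event of that lemma, \eqref{e-base} gives $M(r_{k+1}v_k,r')\le-1$. For $k=K$ this is the desired conclusion.

For $k<K$, let $f(t)=M(tv_k,r_{k+1})$ and $\bar\sigma=C_1\sqrt{r_{k+1}}$. Then $f(0)>0>f(r_{k+1})$. If $|f(t)|>\bar\sigma$, each probe at $t$ disagrees with $\sign f(t)$ with probability below $0.16$, by~\eqref{e-probe}. By Hoeffding's inequality, the vote disagrees with probability at most $e^{-J_k/5}$. If this never happens, the bisection ends with
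\[
f(t_-)\ge-\bar\sigma,\qquad f(t_+)\le\bar\sigma .
\]
There are $2^{q_k}$ possible vectors $v_k$ and $2^{J_k}$ possible final intervals. For each fixed choice, $f(t_-)-f(t_+)$ is centered Gaussian with variance at most $Cr_{k+1}2^{-J_k}$. So $|f(t_-)-f(t_+)|\le\sqrt{r_{k+1}}$, except with probability $2^{q_k+J_k+1}\exp(-c2^{J_k})$. It follows that $|m_{k+1}|\le(C_1+1)/c_1\le m_*$, and the induction continues.

The exceptional events after the choice of $\Lambda$ have total probability at most
\[
C\Lambda^2r_0+\sum_{k\ge0}\Big(\frac8{q_k\nu(m_*)^2}+Cr_k+J_ke^{-J_k/5}+2^{q_k+J_k+1}e^{-c2^{J_k}}\Big),
\]
which tends to $0$ with $r_0$.
\end{proof}

\begin{lemma}\label{l-trans}
Let $X,X'$ be centered Gaussian processes whose covariances differ by at most $n^{-10}$. Let a deterministic algorithm make $Q\le n$ adaptive sign queries, and let $\mathcal A$ be a set of answer sequences. Suppose that, with probability $\theta$, the answers for $X$ lie in $\mathcal A$ and all queried values have modulus at least $n^{-2}$. Then the answers for $X'$ lie in $\mathcal A$ with probability at least $\theta-9/n$.
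\end{lemma}
\begin{proof}
Add independent $N(0,n^{-6})$ noise to each queried value, and let the algorithm use the noisy signs. At $Y\in\R^Q$, the density of the noisy values equals that of $N(0,\Gamma_Y)$. Here $\Gamma_Y\succeq n^{-6}I$ is the covariance, noise included, of the queries made when the answers are $\sign Y$. Define $\Gamma'_Y$ in the same way for $X'$. Then
\[
(1-n^{-3})\Gamma_Y\preceq\Gamma'_Y\preceq(1+n^{-3})\Gamma_Y .
\]
The logarithm of the ratio of the two densities is therefore at most $n^{-3}(Q+Y^{\top}\Gamma_Y^{-1}Y)$. In the run on $X$, the quadratic form is the sum of the squares of the $Q$ successive standardized prediction errors, so its mean is $Q$. The relative entropy is at most $2n^{-2}$. By Pinsker's inequality, the total variation distance is at most $1/n$.

In either run, all noises have modulus below $n^{-2}/2$, except with probability $4/n$. So with probability at least $\theta-4/n$, the noisy run on $X$ has answers in $\mathcal A$ and all $|Y_i|>n^{-2}/2$. The same holds for $X'$ with probability at least $\theta-5/n$. If its noises are small too, that run has the same answers as the noiseless run.
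\end{proof}

\begin{proof}[Proof of Theorem \ref{th-label}]
Fix a small $r_0$ for Lemma~\ref{l-inf}, and then a large $C_\delta$. Since $J_k^2\le q_k$, the stages $k<K$ make at most $2q_K-2q_0$ probes. Counting $x$ and $x'$ as queries, the total is at most $3q_K\le6q_0r_0/\rho$. Let $d$ be the largest power of two with $d\le n/2$. As $\rho\ge C_\delta/n$, we have $4q_K\le d$ and $r_K\ge1/n$.

By~\eqref{e-probe}, some probe of $X$ has modulus below $n^{-2}$ with probability at most $Cn^{-1/2}$. Given hidden layers satisfying Lemma~\ref{l-unif}, $B_\F(x+w)$ is a centered Gaussian process whose covariance is within $\eta$ of that of $X$. Lemmas~\ref{l-inf} and~\ref{l-trans} show that, for any fixed directions, $x'$ is an adversary with probability at least $1-\delta/2-Cn^{-1/2}$. This is at least $1-3\delta/4$, because $n\ge C_\delta^2$.

It remains to choose the directions. For $i\le d$, take $e_i\perp x$ supported on the pixels $2i-1,2i$, with $\|e_i\|=1$. The map $\iota f=d^{-1/2}\sum_if(i)e_i$ is an isometry from $L^2$ of the uniform distribution on $\{1,\ldots,d\}$, and $|\iota f|_\infty\le2|f|_\infty$.

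In the stages $k<K$, use the images of the Walsh functions, each multiplied by an independent random sign. The Walsh functions are orthonormal and $\pm1$-valued. We order them so that the first $2^j$ are constant on $2^j$ equal intervals. In stage $K$, split $\{1,\ldots,d\}$ into $q_K$ equal intervals. For each interval, use the image of the function equal to $\sqrt{q_K}(-1)^i$ on it and zero elsewhere. These functions are orthonormal. They are orthogonal to the first $2q_K$ Walsh functions, which are constant on the pairs $\{2i-1,2i\}$.

Now $|v_K|_\infty\le2$, so $|x'-x|_\infty\le r_K\le\rho$. The part $ru$ of a probe has $l_\infty$ norm at most $2r_0$ before the last stage, and at most $2\sqrt{q_0r_0\rho}$ in it. Both are at most $1/8$.

The law of $\F$ is invariant under orthogonal maps of the input that fix $x$. Hence the answers are independent of the random signs. Given the answers, for $k<K$ the function $\iota^{-1}v_k$ is constant on $4q_k$ intervals, and each value is a normalized sum of $q_k$ independent signs. By Hoeffding's inequality, $|v_k|_\infty\le4\sqrt{\ln q_k}$ except with probability $8/q_k$. For small $r_0$ we have $4r_{k+1}\sqrt{\ln q_k}\le1/8$ for all $k$, and $\sum_k8/q_k\le\delta/4$. Outside these exceptions, every center has $l_\infty$ norm at most $1/8$, so all queries lie in $\I^n$.
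\end{proof}

\subsection*{Appendix C. Proof of Theorem \ref{th-low}}
\begin{proof}
Fix the randomness of the attack and hidden layers satisfying Lemma~\ref{l-unif}. Let $\alpha=1$ for $B_\F$ and $\alpha=2$ for $\F$. A query at $z$ returns $a\cdot\phi^N_\alpha(z)$. Add a first query at $x$ and a last one at $x'$, and let $\bar a$ be the projection of $a$ to the span of the $q+2$ queried features.

Orthonormalize these features in order. Each new direction is determined by the earlier answers, so the component of $a$ along it is a fresh standard Gaussian variable. Padding with independent variables if necessary, we obtain a standard Gaussian $\gamma\in\R^{q+2}$ with
\[
|\bar a|\le|\gamma|,\qquad a\cdot\phi^N_\alpha(x)=\gamma_1|\phi^N_\alpha(x)| .
\]
The last coordinate of $\phi^N_\alpha(x)$ is $1$. If the attack succeeds, then~\eqref{e-inc} gives
\[
|\gamma_1|\le|a\cdot\phi^N_\alpha(x)|\le|\bar a\cdot(\phi^N_\alpha(x')-\phi^N_\alpha(x))|\le C\rho^{\alpha/2}|\gamma| .
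\]
The first coordinate of a uniform unit vector in $\R^{q+2}$ has modulus at most $t$ with probability at most $Ct\sqrt{q+2}$. This proves both bounds for value queries.

A gradient query with mask $z\mapsto W\cdot z$ is equivalent to the pair $(B_\F(z),\nabla\F(z)+W)$. Given $\F$ and the past, replacing the second entry by $W$ changes its law by at most $D/(2\lambda)$ in total variation, where $D=\sup_z|\nabla\F(z)|_1<\infty$. After this replacement the attack uses only values of $B_\F$. The total error is at most $\E\min(1,qD/(2\lambda))$, which tends to $0$ as $\lambda\to\infty$, uniformly over attacks.
\end{proof}

\end{document}
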